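# A Schauder Theorem of Degree One and Generalized Vector Quasi-Variational-Like Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $g$ be a continuous self-mapping of a bounded closed convex set with nonempty interior in a real Banach space. Suppose that for each $\varepsilon>0$ there are finitely many continuous affine mappings, one of which is within $\varepsilon$ of $g$ at any given point. We prove that $g$ has approximate fixed points. With constants in place of affine mappings this is Schauder's theorem, and with quadratic mappings it is false. The same method shows that a bounded, convex-valued, upper hemicontinuous operator satisfying the acute angle condition is, at some point, almost orthogonal to any prescribed finite family of continuous affine vector fields. In reflexive spaces, this extends Brézis' surjectivity theorem for bounded coercive operators to linear multipliers that depend arbitrarily on the weak limit. Under boundedness and the acute angle condition, we then solve Ding's $\eta$-monotone problem on a fixed constraint set in a reflexive space, without weak continuity or skew-symmetry of the kernel. We also answer Nirenberg's surjectivity question for strongly $\eta$-monotone operators with bounded affine kernels, and find approximate solutions of a class of nonmonotone quasi-variational-like inequalities with quadratic constraints in Hilbert space.

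**Keywords**—Generalized vector quasi-variational-like inequality, $\eta$-monotone mapping, Approximate fixed point, Operator of type (M), Degree modulo two.

## 1. INTRODUCTION

Vector variational inequalities go back to Giannessi [1]. Variational-like inequalities, in which $y-x$ is replaced by a kernel $\eta(y,x)$, go back to Parida *et al.* [2]. Set-valued vector problems were treated by Ansari [3] and by Konnov and Yao [4]. Ding [5] combined these in the generalized vector quasi-variational-like inequality problem (GVQVLIP). He solved it for $\eta$-monotone mappings whose kernel is affine in one argument and continuous in the other.

Ding's theorems rest on compactness. On a ball of an infinite-dimensional reflexive space they are applied in the weak topology, and the kernel must then be weakly continuous. Yet since Minty [6] and Browder [7], the purpose of monotonicity has been to dispense with weak continuity.

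The obstacle lies in Galerkin's method. An affine kernel has the form $\eta(x,y)=A_y(x-y)$. To pass to the limit in approximate solutions $x_n$ of $0\in T(x)$, one wants to test the equation against $A_y(x_n-y)$. Galerkin's method supplies only fixed vectors and $x_n$ itself as tests. This restriction is built into Brézis' condition (M) [8], its set-valued form [9], and recent surjectivity theorems [10]. Other theories work with one auxiliary operator fixed in advance [11,12].

In this paper, we show that every bounded linear operator is an admissible multiplier. The two main results hold in every real Banach space.

1. Schauder's theorem [13] concerns mappings that can be approximated by finitely many constants. On bounded closed convex sets with interior, its approximate form survives when the constants are replaced by affine mappings (Theorem 3.1). By contrast, Lipschitz mappings need not have approximate fixed points [14].
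2. Let $T$ be bounded, convex-valued and upper hemicontinuous, and let it satisfy the acute angle condition. For any continuous affine mappings $a_1,\dots,a_m$, there are $x$ and $u\in T(x)$ that make all the numbers $\langle u,a_i(x)\rangle$ as small as we wish (Theorem 3.2).

Both statements fail for polynomials of degree two. In a reflexive space, the second allows the multipliers to be chosen *after* the weak limit is known, and this extends Brézis' theorem (Theorems 3.3 and 3.4). Section 4 gives the applications to the (GVQVLIP). They do not contain Ding's theorems: our monotone existence theorem needs reflexivity, boundedness, a boundary condition and a fixed constraint set, and for moving constraints we obtain only approximate solutions.

The closest earlier work known to us is the degree theory of Šnirel'man [15] and of Fitzpatrick and Pejsachowicz [16]. It treats mappings $x\mapsto B(x)x+b(x)$ in which every $B(x)$ is Fredholm of index zero. We take the finite-dimensional reduction from that theory, and the count modulo two from Smale [17]. Our operators need not be Fredholm. The new step uses approximate null vectors to keep solutions away from the boundary of the Fredholm region. Tests against affine mappings also occur, in an averaged sense and in finite dimensions, in the expected variational inequalities of Zhang *et al.* [18].

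## 2. PRELIMINARIES

Throughout, $E$ is a real Banach space with dual $E^*$, and $L(E)$ is the space of bounded linear operators on $E$. We write $2^Y$ for the nonempty subsets of $Y$, $\rightharpoonup$ for weak convergence, and $t^+=\max\{t,0\}$. Demicontinuous means norm-to-weak continuous. The space $\mathcal A(E)$ consists of the continuous affine mappings $a(x)=B_ax+a(0)$ of $E$ into itself, with norm $\|a\|=\|B_a\|+\|a(0)\|$. The identity is denoted by $I$.

Let $F$ be a real Hausdorff topological vector space. The topology of pointwise convergence on $L(E,F)$ is called the $\sigma$-topology. Let $X\subset E$ be closed and convex, and let $T:X\to2^{L(E,F)}$, $G:X\to2^X$ and $\eta:X\times X\to E$. For $x\in X$, let $C(x)\subset F$ be a closed pointed convex cone with interior points. Put $C_+=\operatorname{co}\bigcup_{x\in X}C(x)$, and let $C_+^*$ be its dual cone. The (GVQVLIP) of [5] asks for $\hat x\in X$ with $\hat x\in G(\hat x)$ and

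$$\forall y\in G(\hat x),\quad \exists\,\hat u\in T(\hat x):\ \langle\hat u,\eta(y,\hat x)\rangle\notin-\operatorname{int}C(\hat x).\tag{1}$$

A solution is *strong* if one $\hat u$ serves for all $y$.

**Special Cases.**

(I) The choice $G\equiv X$ gives the generalized vector variational-like inequality of [3].

(II) Let $G\equiv X=E$, $F=\mathbb R$, $C\equiv[0,\infty)$ and $\eta(y,x)=A_x(y-x)$, where each $A_x\in L(E)$ has dense range. The strong solutions are then exactly the solutions of $0\in T(x)$.

**DEFINITION 2.1.** We call $\eta$ an *affine kernel* if $\eta(x,y)=A_y(x-y)$ with $A_y\in L(E)$ for each $y\in X$.

**DEFINITION 2.2.** (See [5].) The mapping $T$ is

1. *$C_+$-$\eta$-monotone* if $\langle u-v,\eta(x,y)\rangle\in C_+$ whenever $u\in T(x)$ and $v\in T(y)$; in the scalar case we say *$\eta$-monotone*;
2. *upper hemicontinuous* on $Y\subset X$ if $x\mapsto\sup_{u\in T(x)}f(\langle u,p\rangle)$ is upper semicontinuous on $Y$ for all $p\in E$ and $f\in F^*$.

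**DEFINITION 2.3.** Let $\Omega\subset E$ be bounded and open. A mapping $T:\overline\Omega\to2^{E^*}$ satisfies the *acute angle condition* on $\Omega$ if there is $x_0\in\Omega$ such that

$$\forall x\in\partial\Omega,\quad\exists\,u\in T(x):\ \langle u,x-x_0\rangle\ge0.\tag{2}$$

**DEFINITION 2.4.** Let $E$ be reflexive. A mapping $T:E\to2^{E^*}$ is *of type (M) with multipliers* if each $x\in E$ has a countable set $\mathcal B_x\subset L(E)$ with the following property. If

$$x_n\rightharpoonup x,\quad u_n\in T(x_n),\quad u_n\rightharpoonup u,\quad\langle u_n,B(x_n-x)\rangle\to0\quad\forall B\in\mathcal B_x,$$

then $u\in T(x)$.

**REMARK 2.1.** Brézis' condition (M) draws the same conclusion with $\limsup\langle u_n,x_n-x\rangle\le0$ in place of the last hypothesis. It therefore implies Definition 2.4 with $\mathcal B_x=\{I\}$. We assume nothing about the dependence of $\mathcal B_x$ on $x$.

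**DEFINITION 2.5.** Let $Y\subset E$ be bounded. A continuous mapping $g:Y\to E$ is *almost piecewise affine* if for every $\varepsilon>0$ there are $a_1,\dots,a_m\in\mathcal A(E)$ such that

$$\min_{1\le i\le m}\|g(x)-a_i(x)\|<\varepsilon,\quad\forall x\in Y.\tag{3}$$

Such a mapping is bounded. The compact mappings are those for which the $a_i$ can be taken constant.

**LEMMA 2.1.** *Let $Y\subset E$ be bounded.*

1. *If $g:Y\to E$ is continuous and $g(x)=a_x(x)$, with all $a_x$ in one compact subset of $\mathcal A(E)$, then $g$ is almost piecewise affine.*
2. *Sums and compositions of almost piecewise affine mappings are almost piecewise affine.*
3. *If $g$ is almost piecewise affine and $B:Y\to L(E)$ is norm continuous with relatively compact range, then $x\mapsto B(x)g(x)$ is almost piecewise affine.*

**PROOF.** For Part 1, take a finite net in the compact set. For a sum, add the affine pieces in all possible ways. For a composition $g'\circ g$, first choose pieces $a'_k$ for $g'$ with error $\varepsilon$. Then choose pieces $a_i$ for $g$ with error $\varepsilon/(1+\max_k\|a'_k\|)$. The mappings $a'_k\circ a_i$ serve for $g'\circ g$ with error $2\varepsilon$. For Part 3, compose the pieces of $g$ with the members of a finite net in $B(Y)$. ∎

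**LEMMA 2.2.** *Let $E$ be a Hilbert space, let $Q_1,\dots,Q_k\in L(E)$ be self-adjoint and positive semidefinite, and let $q_1,\dots,q_k\in E$. Put*

$$K=\{y\in E:\langle Q_iy,y\rangle+\langle q_i,y\rangle\le1,\ i=1,\dots,k\}.\tag{4}$$

*The metric projection $P_K$ is almost piecewise affine on every bounded set.*

**PROOF.** The origin is a Slater point. Hence $y=P_Kz$ satisfies $z-y=\sum\mu_i(2Q_iy+q_i)$, where $\mu_i\ge0$ and $\mu_i=0$ for inactive constraints. Pairing with $y$ gives $\sum\mu_i\le\langle z-y,y\rangle\le\|z\|^2/4$. Moreover,

$$P_Kz=\Big(I+2\sum\mu_iQ_i\Big)^{-1}\Big(z-\sum\mu_iq_i\Big).$$

The affine mapping on the right depends continuously on $\mu\ge0$, so Lemma 2.1(1) applies. ∎

An operator is *semi-Fredholm* if its range is closed and its kernel or cokernel is finite-dimensional. The next lemma uses Mazur's device for constructing basic sequences.

**LEMMA 2.3.** *Suppose that $B\in L(E)$ is not semi-Fredholm. Let $N\subset E$ be a finite-dimensional subspace, let $\ell_1,\dots,\ell_k\in E^*$, and let $\delta>0$. Then there are a unit vector $v$ and $\ell\in E^*$ with*

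$$\|Bv\|<\delta,\quad\ell_1(v)=\dots=\ell_k(v)=0,\quad\ell|_N=0,\quad\ell(v)=1,\quad\|\ell\|\le3.$$

**PROOF.** Choose finitely many functionals $h_j$ of norm one with $\max_j|h_j(z)|\ge\|z\|/2$ for $z\in N$. Let $W$ be the intersection of the kernels of all $h_j$ and $\ell_i$. It is closed and has finite codimension. If $B$ were bounded below on $W$, it would have finite-dimensional kernel and closed range. So $W$ contains a unit vector $v$ with $\|Bv\|<\delta$.

For $z\in N$ we have $\|z\|\le2\|v-z\|$, and hence $1\le3\|v-z\|$. The Hahn–Banach theorem now provides $\ell$. ∎

We also need four known results.

**LEMMA 2.4.** (See [19, Theorem IV.5.17].) *The semi-Fredholm operators form an open subset of $L(E)$, on which the index, finite or infinite, is locally constant.*

**LEMMA 2.5.** (Homotopy invariance of the degree modulo two; see [20, Chapter 5].) *Let $M$ be a smooth $k$-dimensional manifold without boundary, and let $\Phi:[0,1]\times M\to\mathbb R^k$ be continuous with compact zero set. If $\Phi_0$ is smooth and has exactly one zero, which is regular, then $\Phi_1$ has a zero.*

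**LEMMA 2.6.** (See [21, Proposition 7.2].) *In a reflexive Banach space, every point in the weak closure of a bounded set is the weak limit of a sequence from that set.*

**LEMMA 2.7.** (See [22].) *Let $P$ be a nonempty compact convex set in a Hausdorff topological vector space, and let $Y$ be a nonempty convex set. If $\phi:P\times Y\to\mathbb R$ is concave and upper semicontinuous in the first variable and convex in the second, then $\max_P\inf_Y\phi=\inf_Y\max_P\phi$.*

## 3. EXISTENCE OF APPROXIMATE FIXED POINTS AND ZEROS

The following lemma contains the topological part of the argument.

**LEMMA 3.1.** *Let $\mathcal K\subset\mathcal A(E)$ be a finite-dimensional compact convex set containing $I$, and let $R,\varepsilon>0$. There is a finite-dimensional subspace $N\subset E$ with the following property. If $\Lambda:N\to\mathcal K$ is continuous and $\Lambda(x)=I$ for $\|x\|\ge R$, then*

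$$\|\Lambda(x)(x)\|<\varepsilon\quad\text{for some }x\in N.$$

**PROOF.** *Step 1. The Fredholm region.* Let $\mathcal L$ be the linear span of $\mathcal K$, and let $d=\dim\mathcal L$. Choose $\rho$ with $\mathcal K\subset D:=\{a\in\mathcal L:\|a\|<\rho\}$. Put $\kappa=3R\cdot7^d$ and $R_1=\kappa+2R$. Fix $\delta$ such that

$$0<\delta<\min\{1/3,R\},\qquad(\rho+4\kappa)\delta<\varepsilon.$$

By Lemma 2.4, the set

$$\mathcal F=\{a\in\mathcal L:B_a\text{ is Fredholm of index }0\}$$

is open in $\mathcal L$, and $B_b$ is not semi-Fredholm for any $b\in\partial\mathcal F$. Let $\Sigma=\overline D\cap\partial\mathcal F$. This compact set may be empty, in which case distances to it are $+\infty$. Define

$$U=\{a\in D\cap\mathcal F:\operatorname{dist}(a,\Sigma)>\delta\},\qquad\Gamma=\{a\in\mathcal L:\operatorname{dist}(a,\Sigma)=\delta\}.$$

Then $U$ is open, $\overline U$ is a compact subset of $\mathcal F$, and $\overline U\setminus U\subset\partial D\cup\Gamma$. Operators at distance less than $1$ from $I$ are invertible. Hence $\operatorname{dist}(I,\Sigma)\ge1$ and $I\in U$.

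The set

$$Z=\{x\in E:\|x\|\le R_1,\ a(x)=0\text{ for some }a\in\overline U\}$$

is compact. Indeed, let $a_n(x_n)=0$ with $a_n\in\overline U$ and $\|x_n\|\le R_1$. We may assume that $a_n\to a\in\overline U$, and then $a(x_n)\to0$. Since $B_a$ is Fredholm, the bounded sequence $(x_n)$ has a convergent subsequence. Its limit lies in $Z$.

Using a finite net in $Z$, a partition of unity and Tietze's theorem, choose a finite-dimensional subspace $N_0$ and a continuous mapping $\pi:E\to N_0$ with $\|\pi(x)-x\|\le\delta$ on $Z$.

*Step 2. A correction near $\Sigma$.* Let $\{b_1,\dots,b_m\}$ be a maximal subset of $\Sigma$ with mutual distances at least $\delta$. Put

$$\theta_j(a)=\min\{1,(3-\|a-b_j\|/\delta)^+\}.$$

By comparison of volumes in $\mathcal L$, at most $7^d$ of these numbers are nonzero at any $a$. All of them vanish at $I$. If $a\in\Gamma$, then $\|a-b_j\|<2\delta$ for some $j$, and so $\theta_j(a)=1$.

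Apply Lemma 2.3 successively for $j=1,\dots,m$. At the $j$th stage use the operator $B_{b_j}$, the subspace $N_0+\operatorname{span}\{v_1,\dots,v_{j-1}\}$, and the functionals already chosen. We obtain unit vectors $v_j$ and functionals $\ell_j$ with

$$\|B_{b_j}v_j\|<\delta,\quad\|\ell_j\|\le3,\quad\ell_j|_{N_0}=0,\quad\ell_j(v_j)=1,\quad\ell_j(v_i)=0\ \ (i\ne j).$$

Set $N=N_0+\operatorname{span}\{v_1,\dots,v_m\}$, and define

$$w(a)=3R\sum_j\theta_j(a)v_j,\qquad\xi(a,x)=\pi(x)+w(a)\in N.$$

If $\theta_j(a)>0$, then $\|B_av_j\|\le\|a-b_j\|+\|B_{b_j}v_j\|<4\delta$. Therefore

$$w(I)=0,\qquad\|w(a)\|\le\kappa,\qquad\|B_aw(a)\|\le4\kappa\delta.\tag{5}$$

If $\theta_j(a)=1$, then $\ell_j(\xi(a,x))=3R$. Consequently,

$$\|\xi(a,x)\|\ge R,\quad\forall a\in\Gamma,\ x\in E.\tag{6}$$

*Step 3. Counting zeros.* Surjectivity is an open condition and $\overline U$ is compact. Hence there is a finite-dimensional subspace $V\subset E$ with $B_aE+V=E$ for all $a\in\overline U$. The operator $E\to E/V$ induced by $B_a$ is surjective, and its kernel has dimension $\dim V$ because $B_a$ has index zero. By the implicit function theorem,

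$$M=\{(a,x)\in U\times E:\|x\|<R_1,\ a(x)\in V\}$$

is a smooth submanifold of $\mathcal L\times E$ of dimension $d+\dim V$.

Let $\Lambda$ be as in the statement. Define $\Phi_t:M\to\mathcal L\times V$ by

$$\Phi_t(a,x)=\big(a-(1-t)I-t\Lambda(\xi(a,x)),\ a(x)\big).$$

All zeros of $\Phi$ belong to the compact set $\mathcal S$ of triples $(t,a,x)\in[0,1]\times\overline U\times Z$ satisfying

$$a=(1-t)I+t\Lambda(\xi(a,x)),\qquad a(x)=0.\tag{7}$$

We claim that $\mathcal S\subset[0,1]\times M$. Let $(t,a,x)\in\mathcal S$. If $\|\xi(a,x)\|\ge R$, then (7) gives $a=I$ and $x=0$. But then $\|\xi(a,x)\|=\|\pi(0)\|\le\delta<R$, a contradiction. Thus $\|\xi(a,x)\|<R$, and (6) shows that $a\notin\Gamma$. Also $a\in\mathcal K\subset D$ by (7), so $a\in U$. Finally, $\|x\|<R+\kappa+\delta<R_1$. This proves the claim, and hence the zero set of $\Phi$ is the compact set $\mathcal S$.

The only zero of $\Phi_0$ is $(I,0)$. The tangent space of $M$ there is $\{(b,y):b(0)+y\in V\}$. The derivative of $\Phi_0$ sends $(b,y)$ to $(b,b(0)+y)$, so it is bijective. By Lemma 2.5, $\Phi_1$ has a zero $(a,x)$. For $\xi=\xi(a,x)$ we have $\Lambda(\xi)=a$, and by (5),

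$$\|\Lambda(\xi)(\xi)\|=\|a(\xi)-a(x)\|\le\|B_a(\pi(x)-x)\|+\|B_aw(a)\|\le(\rho+4\kappa)\delta<\varepsilon.\qquad∎$$

We can now prove the main theorems.

**THEOREM 3.1.** *Let $X$ be a bounded closed convex set with nonempty interior in a real Banach space. If $g:X\to X$ is almost piecewise affine, then*

$$\inf_{x\in X}\|x-g(x)\|=0.$$

**PROOF.** After a translation, $\{\|x\|\le r\}\subset X\subset\{\|x\|\le R_0\}$ with $r>0$. Let $p$ be the Minkowski functional of $X$. For $x\in E$ put $s(x)=1/\max\{1,p(x)\}$ and $x'=s(x)x\in X$.

Fix $0<\varepsilon<1$ and choose $a_1,\dots,a_m$ as in (3). Normalize the functions $(\varepsilon-\|g(x)-a_i(x)\|)^+$ to a partition of unity $(\lambda_i)$ on $X$. Then $\|g(x)-\sum\lambda_i(x)a_i(x)\|<\varepsilon$ on $X$.

Let $\theta:E\to[0,1]$ be continuous, equal to $1$ for $\|x\|\le R_0+2$ and to $0$ for $\|x\|\ge R_0+3$. Define $\Lambda(x)\in\mathcal A(E)$ by

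$$\Lambda(x)(y)=y-\theta(x)\sum_i\lambda_i(x')\,a_i(s(x)y).$$

The mapping $\Lambda$ is continuous and bounded, and equals $I$ for $\|x\|\ge R_0+3$. Its values lie in the span of $I$, the operators $B_{a_i}$ and the constants $a_i(0)$. By Lemma 3.1, there is $x$ with

$$\Big\|x-\theta(x)\sum_i\lambda_i(x')a_i(x')\Big\|<\varepsilon.$$

It follows that $\|x\|<R_0+2$. So $\theta(x)=1$ and $\|x-g(x')\|<2\varepsilon$. Since $g(x')\in X$, we get $p(x)\le1+2\varepsilon/r$, and therefore

$$\|x-x'\|=(p(x)-1)^+\|x'\|\le2\varepsilon R_0/r.$$

Thus $\|x'-g(x')\|\le2\varepsilon(1+R_0/r)$, and $\varepsilon$ was arbitrary. ∎

**THEOREM 3.2.** *Let $\Omega$ be a bounded open subset of a real Banach space $E$. Suppose that $T:\overline\Omega\to2^{E^*}$*

1. *has convex values and bounded range,*
2. *is upper hemicontinuous on $\overline\Omega\cap N$ for every finite-dimensional subspace $N$,*
3. *satisfies the acute angle condition on $\Omega$.*

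*Then for all $a_1,\dots,a_m\in\mathcal A(E)$ and $\varepsilon>0$, there are $x\in\overline\Omega$ and $u\in T(x)$ with*

$$|\langle u,a_i(x)\rangle|<\varepsilon,\quad i=1,\dots,m.$$

**PROOF.** We may assume that $x_0=0$ in (2) and that all values of $T$ lie in the unit ball. Choose $r,R>0$ with $\{\|x\|<r\}\subset\Omega$ and $\overline\Omega\subset\{\|x\|<R\}$.

Suppose the conclusion is false. Then there is $\varepsilon>0$ with $\max_i|\langle u,a_i(x)\rangle|\ge2\varepsilon$ on the whole graph of $T$. Put

$$\mathcal K_0=\operatorname{co}\{\pm a_1,\dots,\pm a_m\},\qquad c=\sup\{\|a(x)\|:a\in\mathcal K_0,\ \|x\|\le R\},$$

$$\varepsilon'=\frac{\varepsilon r}{2(\varepsilon+r+c)}.$$

Let $N$ be given by Lemma 3.1 for $\mathcal K=\operatorname{co}(\mathcal K_0\cup\{I\})$, $R$ and $\varepsilon'$. Write $Y=\overline\Omega\cap N$.

For $x\in Y$, the convex set $\{(\langle u,a_i(x)\rangle)_i:u\in T(x)\}$ misses the open cube $(-2\varepsilon,2\varepsilon)^m$. By separation, some $a\in\mathcal K_0$ satisfies $\langle u,a(x)\rangle\ge2\varepsilon$ for all $u\in T(x)$. For fixed $a$, Conditions 1 and 2 make $x\mapsto\inf_{u\in T(x)}\langle u,a(x)\rangle$ lower semicontinuous on the compact set $Y$. A partition of unity therefore gives a continuous $\Lambda_1:Y\to\mathcal K_0$ with

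$$\langle u,\Lambda_1(x)(x)\rangle>\varepsilon,\quad\forall x\in Y,\ u\in T(x).\tag{8}$$

Put $\Psi_t(x)=(1-t)x+t\Lambda_1(x)(x)$ for $0\le t\le1$. If $x\in Y\cap\partial\Omega$, then (2), (8) and the triangle inequality yield

$$\|\Psi_t(x)\|\ge\max\{t\varepsilon,\ r-t(r+c)\}\ge2\varepsilon'.$$

Hence the compact set $Y_0=\{x\in Y:\min_t\|\Psi_t(x)\|\le\varepsilon'\}$ is contained in $\Omega$. Choose a continuous $\theta:N\to[0,1]$ equal to $1$ on $Y_0$ and to $0$ on $N\setminus\Omega$. Define $\Lambda=(1-\theta)I+\theta\Lambda_1$ on $Y$, and $\Lambda=I$ on $N\setminus\Omega$. This is a continuous mapping of $N$ into $\mathcal K$.

By Lemma 3.1, $\|\Lambda(x)(x)\|<\varepsilon'$ for some $x\in N$. Since $\varepsilon'<r$, this point lies in $\Omega$. There $\Lambda(x)(x)=\Psi_{\theta(x)}(x)$, so $x\in Y_0$ and $\theta(x)=1$. Thus $\|\Lambda_1(x)(x)\|<\varepsilon'<\varepsilon$, which contradicts (8). ∎

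**REMARK 3.1.** For constant fields and the identity, Theorem 3.2 is the usual conclusion of Galerkin's method. To handle another operator in that way, one would need large finite-dimensional subspaces that are almost invariant under it. These do not exist even for the unilateral shift [23].

**THEOREM 3.3.** *Let $E$ be reflexive, and let $\Omega$ and $T$ be as in Theorem 3.2. There is a point $\hat x\in\overline{\operatorname{co}}\,\Omega$ with the following property. For every countable set $\mathcal B\subset L(E)$ there are $x_n\in\overline\Omega$ and $u_n\in T(x_n)$ such that*

$$x_n\rightharpoonup\hat x,\qquad u_n\rightharpoonup0,\qquad\langle u_n,B(x_n-\hat x)\rangle\to0\quad\forall B\in\mathcal B.$$

**PROOF.** Theorem 3.2 gives a net $(x_\alpha,u_\alpha)$ in the graph of $T$ with $\langle u_\alpha,a(x_\alpha)\rangle\to0$ for every $a\in\mathcal A(E)$. Constant fields show that $u_\alpha\rightharpoonup0$. After passing to a subnet, $x_\alpha\rightharpoonup\hat x\in\overline{\operatorname{co}}\,\Omega$.

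Now let $\mathcal B=\{B_1,B_2,\dots\}$, where we may assume $\|B_k\|\le1$. The points

$$\Big(x_\alpha,\ u_\alpha,\ \big(2^{-k}\langle u_\alpha,B_k(x_\alpha-\hat x)\rangle\big)_k\Big)$$

form a bounded net in the reflexive space $E\times E^*\times\ell^2$. They converge weakly to $(\hat x,0,0)$. Lemma 2.6 gives the required sequence. ∎

Call $T:E\to2^{E^*}$ *coercive* if $\sup_{u\in T(x)}\langle u,x\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$.

**THEOREM 3.4.** *Let $E$ be reflexive. Suppose that $T:E\to2^{E^*}$ has convex values, is bounded on bounded sets, is coercive, and is of type (M) with multipliers. Then $T(E)=E^*$.*

**PROOF.** Let $x_n\to x$ in norm and $u_n\in T(x_n)$. A subsequence of $(u_n)$ converges weakly, and its limit lies in $T(x)$ by Definition 2.4. Hence $T$ is upper hemicontinuous.

For $z\in E^*$, the mapping $T-z$ satisfies (2) on a large ball. Let $\hat x$ be given by Theorem 3.3, and take $\mathcal B=\mathcal B_{\hat x}$. We obtain $x_n\rightharpoonup\hat x$ and $u_n\in T(x_n)$ with $u_n\rightharpoonup z$ and $\langle u_n-z,B(x_n-\hat x)\rangle\to0$ for $B\in\mathcal B_{\hat x}$. Since also $\langle z,B(x_n-\hat x)\rangle\to0$, we conclude that $z\in T(\hat x)$. ∎

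**REMARK 3.2.** Theorem 3.4 extends the theorem on bounded coercive operators of type (M) [8,9] in the following ways:

1. the identity is replaced by countably many arbitrary bounded operators;
2. these may depend on the weak limit, with no continuity;
3. they need not be related to the pairing in which $T$ is coercive.

The class is strictly larger. Regard complex $\ell^2$ as a real Hilbert space and let $T(x)=e^{i\varphi(\|x\|)}x$. Here $\varphi$ is real, continuous and compactly supported, with $\varphi(1)=0$ and $\varphi(\sqrt2)=\pi/2$. The multipliers $I$ and $iI$ force norm convergence in Definition 2.4, so Theorem 3.4 applies. The sequence $e_1+e_n$ violates condition (M).

**EXAMPLE 3.1.** *Degree one cannot be replaced by degree two.* Put $J_0=\{o\}$, $J_{k+1}=\{o\}\cup(J_k\times J_k)$ and $J=\bigcup_kJ_k$. Thus $J$ is the set of finite binary trees. Let $X$ be the closed unit ball of $\ell^2(J)$. Define a polynomial mapping $g$ of degree two by

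$$g(x)_o=2(1-\|x\|^2),\qquad g(x)_{(i,j)}=x_ix_j,$$

and put $T=I-g$. Since $\|g(x)\|^2=\|x\|^4+4(1-\|x\|^2)^2$, we have $\langle T(x),x\rangle\ge0$ on the unit sphere. We claim that

$$\inf_{x\in X}\|T(x)\|>0.\tag{9}$$

Otherwise, take $x^n\in X$ with $T(x^n)\to0$ and $\|x^n\|^2\to\tau$. Then $\tau=\tau^2+4(1-\tau)^2$, so $\tau\in\{4/5,1\}$. Hence some $x=x^n$ satisfies

$$\|x\|^2>1/2,\qquad g(x)_o^2\le1/5,\qquad\|T(x)\|\le1/100.$$

Let $P_k$ be the coordinate projection onto $\ell^2(J_k)$, and let $P_{-1}=0$. Then

$$\|P_{k+1}x\|\le\big(\|P_kx\|^4+1/5\big)^{1/2}+1/100.$$

Since $\sqrt{9/20}+1/100<\sqrt{1/2}$, induction gives $\|P_kx\|^2\le1/2$ for all $k$. This contradicts $\|x\|^2>1/2$ and proves (9).

By (9), Theorem 3.2 fails for the single quadratic test field $T$. Next consider $g_1=g/\max\{1,\|g\|\}$. It maps $X$ into $X$ and satisfies (3) with quadratic pieces, namely multiples of $g$. Suppose that $x^n-g_1(x^n)\to0$. Along any subsequence on which $\|g(x^n)\|>1$, we have $\|x^n\|\to1$ and so $\|g(x^n)\|\to1$. It follows that $T(x^n)\to0$, contrary to (9). Thus Theorem 3.1 also fails in degree two.

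## 4. EXISTENCE OF SOLUTIONS TO THE (GVQVLIP)

We begin with $C_+$-$\eta$-monotone mappings and a fixed constraint set.

**THEOREM 4.1.** *Let $E$ be reflexive, let $X\subset E$ be closed and convex, and let $G\equiv X$. Let $\eta$ be an affine kernel such that each $\eta(y,\cdot)$ is norm continuous along line segments in $X$. Let $T:X\to2^{L(E,F)}$ be $C_+$-$\eta$-monotone and upper hemicontinuous along line segments, with $\sigma$-compact values. Suppose that there are $f\in C_+^*\setminus\{0\}$ and a bounded open subset $\Omega$ of $E$, contained in $X$, such that the mapping $S(x)=\{f\circ u:u\in T(x)\}$*

1. *is bounded on $\overline\Omega$,*
2. *satisfies the acute angle condition on $\Omega$.*

*Then there is $\hat x\in X$ solving the (GVQVLIP). It is a strong solution if $T(\hat x)$ is convex.*

**PROOF.** Put $h(x,p)=\max_{u\in S(x)}\langle u,p\rangle$. For $x\in\overline\Omega$ define

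$$\bar h(x,p)=\inf_{\delta>0}\ \sup\{h(x',p):x'\in\overline\Omega,\ \|x'-x\|<\delta\}.$$

This function is upper semicontinuous in $x$ and sublinear in $p$. By Condition 1, $|\bar h(x,p)|\le L\|p\|$ for some constant $L$. By the Hahn–Banach theorem, $\bar h(x,\cdot)$ is the support function of

$$\widetilde S(x)=\{u\in E^*:\langle u,p\rangle\le\bar h(x,p),\ \forall p\in E\}\supset S(x).$$

Thus Theorem 3.3 applies to $\widetilde S$. Let $\hat x\in X$ be the point it provides.

Fix $y\in X$ and $v\in S(y)$. Monotonicity and $f\in C_+^*$ give

$$h(x',A_y(y-x'))\le\langle v,A_y(y-x')\rangle,\quad\forall x'\in\overline\Omega.$$

Letting $x'\to x$ and using Condition 1, we obtain

$$\langle u,A_y(y-x)\rangle\le\langle v,A_y(y-x)\rangle,\quad\forall x\in\overline\Omega,\ u\in\widetilde S(x).\tag{10}$$

Insert in (10) the sequence of Theorem 3.3 for $\mathcal B=\{A_y\}$. The left side equals

$$\langle u_n,A_y(y-\hat x)\rangle-\langle u_n,A_y(x_n-\hat x)\rangle,$$

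which tends to zero. Since $\hat x$ does not depend on $y$ or $v$,

$$\langle v,A_y(y-\hat x)\rangle\ge0,\quad\forall y\in X,\ v\in S(y).\tag{11}$$

We finish with Minty's argument and the scalarization used in [5]. Fix $y\in X$ and let $y_t=\hat x+t(y-\hat x)$ for $0<t<1$. Since $\eta(y,y_t)=(1-t)A_{y_t}(y-\hat x)$, inequality (11) at $y_t$ gives $h(y_t,\eta(y,y_t))\ge0$.

Each $h(\cdot,p)$ is finite and upper semicontinuous on the segment $[\hat x,y]$, and hence bounded above there. By the uniform boundedness principle, $S$ is bounded on this segment. Letting $t\to0$, we obtain

$$\max_{u\in T(\hat x)}f(\langle u,\eta(y,\hat x)\rangle)=h(\hat x,\eta(y,\hat x))\ge0,\quad\forall y\in X.\tag{12}$$

The functional $f$ is nonzero and nonnegative on $C(\hat x)$, so it is negative on $-\operatorname{int}C(\hat x)$. Therefore (12) implies (1). If $T(\hat x)$ is convex, Lemma 2.7 gives one $\hat u\in T(\hat x)$ with $f(\langle\hat u,\eta(y,\hat x)\rangle)\ge0$ for all $y\in X$. ∎

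**COROLLARY 4.1.** *Let $E$ be reflexive. Let $\eta$ be an affine kernel on $E$ such that each $A_y$ has dense range and each $\eta(x,\cdot)$ is norm continuous along line segments. Suppose that $T:E\to2^{E^*}$ is $\eta$-monotone, upper hemicontinuous along line segments, bounded on bounded sets and coercive, with weakly compact convex values. Then $T(E)=E^*$.*

**PROOF.** For $z\in E^*$, apply Theorem 4.1 to $T-z$ with $\Omega$ a large ball, and use Special Case (II). ∎

**REMARK 4.1.** In the setting of Theorem 4.1, the weak continuity of the kernel needed for [5, Theorem 3.1] is replaced by norm continuity along line segments. The identity $\eta(x,y)=-\eta(y,x)$ is not required. For $A_y=I$, Corollary 4.1 is the Browder–Minty theorem for bounded operators.

Under strong monotonicity, the kernel needs no continuity in $y$ at all.

**THEOREM 4.2.** *Let $E$ be reflexive, let $T:E\to E^*$ be demicontinuous, and let $c>0$. Suppose that for each $y\in E$ there is $A_y\in L(E)$ with $\|A_y\|\le1$ and*

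$$\langle T(x)-T(y),A_y(x-y)\rangle\ge c\|x-y\|^2,\quad\forall x\in E.\tag{13}$$

*Then the following are equivalent:*

1. *$T(E)$ has an interior point;*
2. *$T$ is a bijection onto $E^*$;*
3. *every $A_y$ is invertible;*
4. *some $A_y$ is surjective.*

**PROOF.** By (13),

$$\|T(x)-T(y)\|\ge c\|x-y\|.\tag{14}$$

A demicontinuous mapping is locally bounded. Taking $x$ on a small sphere about $y$ in (13), we see that $A_y$ is bounded below. We prove two claims.

(a) *If $T(y)$ is interior to $T(E)$, then $A_y$ is invertible.* Let $q\in E^*$ vanish on $A_yE$. For small $t>0$ there is $x$ with $T(x)=T(y)+tq$. Then (13) gives $x=y$, so $q=0$. The closed subspace $A_yE$ is therefore all of $E$.

(b) *If $A_y$ is invertible and $T$ is bounded on $\{\|x-y\|\le r\}$, then $T(E)$ contains every $z$ with $\|z-T(y)\|\le cr$.* Put $S(x)=A_y^*(T(x)-z)$. For $\|x-y\|=r$,

$$\langle S(x),x-y\rangle\ge cr^2-\|T(y)-z\|\,r\ge0.$$

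Let $\hat x$ be given by Theorem 3.3 for $S$, and take $\mathcal B=\{A_y^{-1}A_{\hat x}\}$. We obtain $x_n\rightharpoonup\hat x$ with $S(x_n)\rightharpoonup0$ and $\langle T(x_n)-z,A_{\hat x}(x_n-\hat x)\rangle\to0$. By (13),

$$c\|x_n-\hat x\|^2\le\langle T(x_n)-z,A_{\hat x}(x_n-\hat x)\rangle+\langle z-T(\hat x),A_{\hat x}(x_n-\hat x)\rangle\to0.$$

Demicontinuity gives $S(\hat x)=0$, and hence $T(\hat x)=z$.

Now let $z_n=T(y_n)$ be interior points of $T(E)$ with $z_n\to z$. By (14), $(y_n)$ converges to some $y$. Choose $r>0$ so that $T$ is bounded on $\{\|x-y\|\le2r\}$. By (a) and (b), $T(E)$ contains the ball of radius $cr$ about $z_n$ for all large $n$. So $z$ is interior to $T(E)$.

The interior of $T(E)$ is therefore closed, and together with (14) this proves 1 ⇒ 2. Claim (a) gives 2 ⇒ 3, the implication 3 ⇒ 4 is trivial, and (b) gives 4 ⇒ 1. ∎

**REMARK 4.2.** Nirenberg [24] asked whether a continuous self-mapping of Hilbert space that satisfies (14), and whose range has an interior point, must be surjective. Chang and Li [25] gave a positive result under differentiability assumptions. Ives and Preiss [26] showed that the general answer is negative. By Theorem 4.2, the answer is positive whenever (14) comes from an estimate of the form (13), however irregularly $A_y$ depends on $y$.

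The last theorem allows moving constraints and assumes neither monotonicity nor weak continuity.

**THEOREM 4.3.** *Let $X$ be a closed ball of positive radius in a Hilbert space $E$, let $F=\mathbb R^l$, and let $\eta$ be an affine kernel. Let $T=(T_1,\dots,T_l)$ with $T_j:X\to E$. For each $x\in X$, let $f(x)$ be a unit vector in the dual cone of $C(x)$. Suppose that*

1. *$S(x)=A_x^*\sum_jf_j(x)T_j(x)$ is almost piecewise affine on $X$,*
2. *$G(x)=m(x)+K\subset X$ for all $x\in X$, where $m$ is almost piecewise affine and $K$ has the form (4).*

*Then for every $\varepsilon>0$ there is $x\in X$ with $\operatorname{dist}(x,G(x))\le\varepsilon$ and*

$$\sum_jf_j(x)\langle T_j(x),\eta(y,x)\rangle\ge-\varepsilon,\quad\forall y\in G(x).$$

**PROOF.** By Lemmas 2.1 and 2.2,

$$g(x)=P_{G(x)}(x-S(x))=m(x)+P_K\big(x-S(x)-m(x)\big)$$

is an almost piecewise affine self-mapping of $X$. Given $\delta>0$, Theorem 3.1 provides $x$ with $\|x-g(x)\|\le\delta$. In particular, $\operatorname{dist}(x,G(x))\le\delta$. For $y\in G(x)$, the projection inequality reads $\langle S(x),y-g(x)\rangle\ge\langle x-g(x),y-g(x)\rangle$. Hence

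$$\sum_jf_j(x)\langle T_j(x),\eta(y,x)\rangle=\langle S(x),y-x\rangle\ge-\delta\Big(\operatorname{diam}X+\sup_X\|S\|\Big).$$

It remains to take $\delta$ small. ∎

**REMARK 4.3.** By Lemma 2.1, Condition 1 holds when all of the following do:

1. each $T_j$ is the sum of a continuous affine mapping and a compact mapping;
2. $f$ is norm continuous;
3. $x\mapsto A_x$ is norm continuous with relatively compact range.

The linear parts of the $T_j$ are arbitrary. The case $C_+^*=\{0\}$, which the existence theorems of [5] exclude, is allowed.

**EXAMPLE 4.1.** Let $X$ be the closed unit ball of $\ell^2$, and let

$$k(x)=\big(\sqrt{1-\|x\|^2},\ x_1,\ x_2,\dots\big)$$

be Kakutani's mapping [27]. It maps $X$ into the unit sphere and has no fixed point. It is almost piecewise affine, being the sum of the shift and a compact mapping.

Let $A_x$ be the reflection in the hyperplane orthogonal to the nonzero vector $e_1+k(x)$. Then $x\mapsto A_x$ is norm continuous and $A_x^*e_1=-k(x)$. Take $F=\mathbb R$, $C\equiv[0,\infty)$, $G\equiv X$, and the $\eta$-monotone mapping $T\equiv e_1$. A solution of (1) would satisfy $\langle k(\hat x),y-\hat x\rangle\le0$ for all $y\in X$. This forces $\hat x=k(\hat x)$, so there is no solution.

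Thus Condition 2 of Theorem 4.1 cannot be omitted, and the approximate conclusions of Theorems 3.1 and 4.3 cannot be made exact.

**EXAMPLE 4.2.** The kernel in Theorem 4.1 cannot be allowed to be quadratic. Take $X$ and $T$ from Example 3.1, and let $\eta(x,y)=T(x)-T(y)$. Then $T$ is $\eta$-monotone, and every hypothesis of the scalar case of Theorem 4.1 holds except that $\eta$ is affine. By (9), a solution $\hat x$ would satisfy

$$\langle T(y),T(\hat x)\rangle\ge\|T(\hat x)\|^2>0,\quad\forall y\in X.$$

This contradicts Theorem 3.2 for the constant field $T(\hat x)$.
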